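# A Sharp Threshold for Conditional Independence Testing in the Presence of Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing conditional independence (CI) among latent Gaussian variables from discretized observations is a basic step in causal discovery with ordinal data. The test DCT of Sun et al. and its refinement DCT-GMM are justified for a fixed number $p$ of variables. We show that the bias of DCT can dominate once $p\gg\sqrt n$. We then construct a test that is valid for $p$ up to a constant multiple of the sample size $n$, with unknown boundaries and no sparsity assumption. Its behavior is governed by the effective dimension $D=\sum_j\iota_j^{-2}$, where $\iota_j$ is the share of the variance of the $j$-th variable that survives discretization. We prove that no test has an effective sample size above $\iota_1\iota_2(n-D)_+$, and that our test attains this bound as the latent dependence becomes weak. For variables split at their medians, root-$n$ testing therefore breaks down at $p/n=4/\pi^2$, compared with $p/n=1$ for continuous data.

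## 1 Introduction

Graphical model learning and constraint-based causal discovery rest on CI tests. The null hypothesis is $H_0:X_1\perp\!\!\!\perp X_2\mid X_3,\dots,X_p$. For observed Gaussian variables, Fisher's test handles it for any $p<n$, and each conditioning variable costs one sample.

Often only discretized values are recorded, as in questionnaires and ratings. Conditioning on a discretized variable does not remove the influence of its latent counterpart, so ordinary tests address the wrong hypothesis. Sun et al. (2025a) proposed DCT, which recovers latent correlations from bridge equations. Their main theorem states that the resulting nodewise regression coefficient is asymptotically normal. DCT-GMM (Sun et al., 2025b) reduces its variance by using all levels. Both results keep $p$ fixed, while high-dimensional inference in this model relies on sparsity (Feng and Ning, 2019). *App. C discusses related work and the origin of the techniques used here.*

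This paper determines what a discretized conditioning variable costs. The contributions are:

- We show that the normal limit of DCT can fail as soon as $p/\sqrt n\to\infty$ (Thm. 2.1).
- We give a studentized test that is uniformly valid and detects alternatives of order $n^{-1/2}$ when $p$ is proportional to $n$. For $p=o(n)$ it keeps the fixed-$p$ asymptotic variance (Thm. 3.4).
- We prove a lower bound for all tests. Under weak dependence it matches our test in both the threshold and the constant (Thm. 3.5).

## 2 Problem Setting and Need for a Further Correction

**Problem Setting.** Let $X\sim N(0,\Sigma)$ in $\mathbb R^p$, with $\sigma_{j,j}=1$ and $\Omega=(\omega_{j,k})=\Sigma^{-1}$. We observe $n$ independent copies of $\tilde X$, where $\tilde X_j=q_j(X_j)$. Each $q_j$ is either the identity or an increasing step function with a known number $M_j\ge2$ of levels and unknown boundaries. Every level has probability at least $\pi_0>0$.

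We assume that $\Sigma$ lies in the class $\mathcal S_K$ of correlation matrices with spectrum in $[1/K,K]$, where $1<K\le K_0$. The constants $\pi_0$ and $K_0$ are arbitrary but fixed. With $\omega=\omega_{1,2}$, the null hypothesis is $\omega=0$. Define

$$s_j=\mathbb E[X_j\mid\tilde X_j],\qquad \iota_j=\mathbb Es_j^2,\qquad \kappa_j=1/\iota_j,\qquad D=\sum_{j=1}^p\kappa_j^2 .$$

We have $1\le\kappa_j\le\bar\kappa$ for a constant $\bar\kappa=\bar\kappa(\pi_0)$, so $p\le D\le\bar\kappa^2p$. A continuous variable contributes $1$ to $D$, a median split contributes $\pi^2/4$, and a split at the 90th percentile contributes about $8.5$.

**Why is a further correction needed?** DCT inverts a matrix of pairwise estimates, and their errors accumulate in the inverse. One discretized variable is enough to cause this.

**Theorem 2.1.** *Let $\sigma_{1,3}=\sigma_{2,3}=1/2$ and $\sigma_{1,2}=1/4$, and let all other correlations vanish, so that $H_0$ holds. Let $X_3$ be split at zero and all other variables be continuous. If $p/\sqrt n\to\infty$ and $p/n\to0$, the DCT statistic satisfies*

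$$\hat\beta_{1,2}=-\Big(\frac{\pi^2-2}{6}+o_P(1)\Big)\frac pn .$$

*Thus $\sqrt n\,|\hat\beta_{1,2}|\to\infty$ in probability, although its fixed-$p$ asymptotic variance does not depend on $p$.*

The proof is in App. A.2.

## 3 U-DCT: A Dimension-Aware CI Test

**Notation.** We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, operator, Frobenius and $L^q$ norms. Put $\langle a,A\rangle=\sum_{j<k}a_{j,k}A_{j,k}$, $(N)_r=N!/(N-r)!$, $\bar\Phi=1-\Phi$ and $\tau=\sqrt{K-1}$. Unless stated otherwise, constants $C$ depend only on $\pi_0$, $K_0$ and the bridge defined below.

We first form independent, nearly unbiased estimates of $\Sigma$ on $O(\log n)$ blocks. We then insert them into a power series for $\Sigma^{-1}$, never using a block twice in one product.

### 3.1 Estimating Covariance Through Blocks of Observations

Let $\varphi_j=(\mathbb 1\{\tilde X_j>m\})_{1\le m<M_j}$ for a variable with levels $1,\dots,M_j$, and $\varphi_j=X_j$ for a continuous variable. Put $\mu_j=\mathbb E\varphi_j$, $x_j=\varphi_j-\mu_j$ and $\Gamma_{j,k}=\mathbb Ex_jx_k^T$.

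**Definition 3.1 (Regular Bridge).** A regular bridge assigns to each of the finitely many pairs of variable types a compactly supported $C^4$ function $F$ such that, for all admissible boundaries:

- (B1) $F(\mu_j,\mu_k,\Gamma_{j,k})=\sigma_{j,k}$ whenever $|\sigma_{j,k}|\le1-1/(2K_0)$.
- (B2) $F(\mu,\mu',0)=0$ for all $\mu,\mu'$.
- (B3) $\partial_\Gamma F(\mu_j,\mu_k,0)[x_jx_k^T]=\kappa_j\kappa_ks_js_k$.

Condition (B3) says that the pairwise estimate is efficient at $\sigma_{j,k}=0$.

**Lemma 3.2 (Existence).** *Solving for $\sigma_{j,k}$ from $\mathrm{Cov}(s_j,s_k)$ and applying a smooth cutoff gives a regular bridge.*

The construction is in App. A.3. For two binary variables, the equation being solved is the bridge equation of DCT.

Fix a regular bridge and $\rho\in(0,1)$. Set

$$L=\lceil K^2\log n\rceil,\qquad N=\lceil4L/(1-\rho)\rceil,\qquad b=2\lfloor n/(2N)\rfloor,$$

and form $N$ disjoint blocks of $b$ samples. On any set of samples, let $\hat\Sigma$ have unit diagonal and entries $F(\hat\mu_j,\hat\mu_k,\hat\Gamma_{j,k})$, computed from empirical means and covariances. For block $i$, define the jackknifed estimate

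$$W_i=2\hat\Sigma(\text{block }i)-\tfrac12\hat\Sigma(\text{its first half})-\tfrac12\hat\Sigma(\text{its second half}).$$

Write $\Sigma_*=\mathbb EW_i$ and $\Delta_i=W_i-\Sigma_*$. The influence matrix $\Xi$ is symmetric, has zero diagonal, and has entries

$$\Xi_{j,k}=\partial_\mu F\cdot x_j+\partial_{\mu'}F\cdot x_k+\partial_\Gamma F[x_jx_k^T-\Gamma_{j,k}],$$

with derivatives taken at the true values. Let $\bar\Xi_i$ be its mean over block $i$.

**Lemma 3.3 (Block Estimates).** *Let $p\le n$. There is $\lambda=1+C\tau$ such that, for large $n$ and every array $a$:*

1. $\|\Sigma_*-\Sigma\|\le Cp/b^2$.
2. $\|\langle a,\Xi\rangle\|_4\le C|a|$ *and* $\mathrm{Var}\langle a,\Delta_i-\bar\Xi_i\rangle\le C(b^{-2}+pb^{-3})|a|^2=o(b^{-1})|a|^2$.
3. $\mathrm{Var}\langle a,\Delta_i\rangle\le(\lambda/b)\sum_{j<k}\kappa_j\kappa_ka_{j,k}^2$.

The proof is in App. A.4.

### 3.2 Conditional Independence Test

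Let $g$ be a polynomial of degree at most $N$ in the entries of a matrix. Its polarization $\mathcal U[g]$ is the unique symmetric function of $N$ matrices that is affine in each argument and equals $g(W)$ when all arguments equal $W$. If $g(W)=T(W,\dots,W)$ with $T$ $r$-linear, then $\mathcal U[g]$ is the U-statistic that averages $T(W_{i_1},\dots,W_{i_r})$ over distinct indices. Define

$$f(W)=\frac1K\sum_{m=0}^Le_1^T\Big(I-\frac WK\Big)^me_2,$$

$$\hat\omega=\mathcal U[f](W_1,\dots,W_N),\qquad \hat V=n\big(\hat\omega^2-\mathcal U[f^2](W_1,\dots,W_N)\big).$$

Let $V=n\,\mathrm{Var}(\hat\omega)$. Let $V^\circ=\mathrm{Var}(e_1^T\Omega\,\Xi\,\Omega e_2)$, which is the fixed-$p$ asymptotic variance of the plug-in estimate $(\hat\Sigma^{-1})_{1,2}$.

**Theorem 3.4 (Conditional Independence Test).** *There is a constant $C_0$, depending only on $\pi_0$, $K_0$ and the bridge, such that the following holds with $\Lambda=1+C_0\sqrt{K-1}$. Along every sequence of dimensions, boundaries and matrices $\Sigma\in\mathcal S_K$ with $\Lambda D\le\rho n$,*

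$$\frac{\sqrt n(\hat\omega-\omega)}{\sqrt V}\overset d\to N(0,1),\qquad \frac{\hat V}{V}\overset p\to1 .$$

*Moreover $V^\circ\ge1$ and*

$$V^\circ-o(1)\le V\le\frac{\Lambda}{\iota_1\iota_2\,(1-\Lambda D/n)}+o(1).\tag{1}$$

*If $p=o(n)$, then $V=V^\circ+o(1)$.*

U-DCT rejects when $\hat V>0$ and $\sqrt n|\hat\omega|>\Phi^{-1}(1-\alpha/2)\hat V^{1/2}$. Since the sequence in the theorem is arbitrary, the Type I error tends to $\alpha$ uniformly. The power tends to one whenever $\sqrt n|\omega|\to\infty$. For every $K$ this covers $p\le cn$ with some $c>0$. The proof is in App. A.5, and pseudocode is in App. B.

### 3.3 Optimality of the Test

For $\delta>0$, define the minimax sum of Type I and Type II errors by

$$\mathcal R_n(K,\delta)=\inf_\psi\Big\{\sup_{\Sigma\in\mathcal S_K:\ \omega=0}\mathbb E\psi+\sup_{\Sigma\in\mathcal S_K:\ \omega\ge\delta/\sqrt n}\mathbb E(1-\psi)\Big\}.$$

The infimum runs over all tests, including those that know the boundaries.

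**Theorem 3.5 (Sharp Threshold).** *Let $q_1,q_2$ be fixed and let $D/n\to\gamma\in[0,\infty]$. For every $K>1$ and $\delta>0$,*

$$\liminf_{n\to\infty}\mathcal R_n(K,\delta)\ \ge\ 2\bar\Phi\Big(\frac\delta2\sqrt{\iota_1\iota_2(1-\gamma)_+}\Big).\tag{2}$$

*If $\gamma<1$, the test $\mathbb 1\{\sqrt n\,\hat\omega>\delta/2\}$ with $\rho\in(\gamma,1)$ attains (2) in the limit $n\to\infty$ followed by $K\downarrow1$.*

The proof is in App. A.6. When $\gamma\ge1$, the right side of (2) equals one. No test then beats guessing in the worst case, however large $\delta$ is and however close $K$ is to one. When $\gamma<1$ and dependence is weak, conditioning on the $j$-th variable costs $\iota_j^{-2}$ samples, and not knowing the boundaries costs nothing further.

## 4 Conclusion

Latent CI can be tested from discretized data with proportionally many conditioning variables and no sparsity. Under weak dependence, the effective sample size $n-p$ of Fisher's test becomes $\iota_1\iota_2(n-\sum_j\iota_j^{-2})$, and no test improves on it.

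# Appendix

## A Proofs and Derivations

### A.1 Standard tools

**(T1)** Gebelein's inequality: $|\mathrm{Corr}(g(X_j),h(X_k))|\le|\sigma_{j,k}|$.

**(T2)** For Gaussian $Z$ and smooth $g$, $\|g(Z)-\mathbb Eg(Z)\|_4\le C\|\mathrm{Cov}\,Z\|^{1/2}\,\||\nabla g(Z)|\|_4$ (Pisier, 1986).

**(T3)** Let $Y_l$ be independent centered vectors with $\|a\cdot Y_l\|_4\le M|a|$ for all $a$. Then

$$\Big\|\sum_{|S|=r}c_S\cdot\bigotimes_{l\in S}Y_l\Big\|_4^2\le(CM^2)^r\sum_S\|c_S\|_F^2 .$$

To see this, group the terms by their largest index to obtain a martingale $\sum_lP_l\cdot Y_l$. Burkholder's and Minkowski's inequalities bound its squared norm by $CM^2\sum_{l,i}\|(P_l)_i\|_4^2$. Now induct on $r$.

**(T4)** Let $I_r(h)$ be the multiple Wiener integral of the symmetrization of $h$, and let $\otimes_q$ denote contraction of $q$ indices. For symmetric kernels, $\mathbb EI_r(h)^2=r!\|h\|_F^2$ and

$$I_r(h)I_s(h')=\sum_{q\ge0}q!\binom rq\binom sqI_{r+s-2q}(h\otimes_qh').$$

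Suppose that $r!\|h_r\|_F^2\to v_r$ and $\|h_r\otimes_qh_r\|_F\to0$ for all $r$ and $0<q<r$. Then any finitely many $I_r(h_r)$ of distinct orders converge jointly to independent $N(0,v_r)$ variables (Nualart and Peccati, 2005; Peccati and Tudor, 2005).

### A.2 Proof of Thm. 2.1

The matrix $\hat\Sigma$ of DCT has unit diagonal and uses sample covariances for continuous pairs. For a pair $(m,3)$ it solves $\mathbb P_n(X_m>0,X_3>0)=\bar\Phi(0,\hat h;\hat\sigma_{m,3})$. Here the right side is a bivariate normal upper orthant probability, and $\bar\Phi(\hat h)=\mathbb P_n(X_3>0)$. The statistic is $\hat\beta_{1,2}=-(\hat\Sigma^{-1})_{1,2}/(\hat\Sigma^{-1})_{1,1}$.

Put $\eta=p/n$. Split $\hat\Sigma$ into its leading $3\times3$ block $\hat\Sigma_0$, the off-diagonal block $\hat B$, and the remaining block $\hat C$. Then $\hat\Sigma_0=\Sigma_0+O_P(n^{-1/2})=\Sigma_0+o_P(\eta)$. The standard bound for Gaussian sample covariances gives $\|\hat C-I\|=o_P(1)$.

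By Taylor expansion and a union bound, column $m$ of $\hat B$ equals $\mathbb E_n\zeta_m+O_P(\log n/n)$ uniformly in $m$, where

$$\zeta_m=\big(X_1X_m,\ X_2X_m,\ \tfrac\pi2(1+\mathrm{sgn}X_3)\,\mathrm{sgn}X_m\big),\qquad \mathrm{Cov}\,\zeta_m=\Sigma_0+\big(\tfrac{\pi^2}2-1\big)e_3e_3^T .$$

Given the first three latent columns, the vectors $\sqrt n\,\mathbb E_n\zeta_m$ are i.i.d. and centered, with covariance $\mathrm{Cov}\,\zeta_m+o_P(1)$. Their fourth moments are bounded. Chebyshev's inequality gives $\hat B\hat C^{-1}\hat B^T=\eta\,\mathrm{Cov}\,\zeta_m+o_P(\eta)$.

The leading block of $\hat\Sigma^{-1}$ is therefore the inverse of $(1-\eta)\Sigma_0-\eta(\pi^2/2-1)e_3e_3^T+o_P(\eta)$. Its $(1,2)$ entry is $\eta(\pi^2/2-1)\omega_{1,3}\omega_{2,3}+o_P(\eta)$. Substituting $\omega_{1,3}=\omega_{2,3}=-2/3$ and $\omega_{1,1}=4/3$ gives the formula. For fixed $p$ the influence function involves only the leading block, so its variance does not depend on $p$. ∎

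### A.3 Derivation of Lem. 3.2

For a discretized variable, $\mu_j$ determines the boundaries smoothly. We have $s_j=\nu_j^Tx_j$, where $\nu_j=\nu(\mu_j)$ lists the positive gaps between consecutive level means. For a continuous variable, put $\nu_j=1$.

Let $T(\sigma;\mu_j,\mu_k)$ be the value of $\mathrm{Cov}(s_j,s_k)$ at correlation $\sigma$. If both variables are discretized, $\partial_\sigma T$ is a positive combination of bivariate normal densities. Otherwise $T=\iota_j\iota_k\sigma$. In all cases $T$ is smooth, $\partial_\sigma T>0$, $T(0)=0$, and

$$\partial_\sigma T(0)=\mathbb E[s_jX_j]\,\mathbb E[s_kX_k]=\iota_j\iota_k .$$

Take a smooth $\chi_1$ that is compactly supported in $(-1,1)$ and equals the identity for $|\sigma|\le1-1/(2K_0)$. Take a smooth compactly supported $\chi_2(\mu,\mu',\Gamma)$ that equals one near all admissible values and vanishes when some level probability is below $\pi_0/2$. Set

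$$F=\chi_2\cdot\chi_1\Big(T^{-1}\big(\nu(\mu)^T\Gamma\,\nu(\mu');\mu,\mu'\big)\Big),$$

with $F=0$ where the inverse is undefined. This function is smooth by the implicit function theorem, and (B1)–(B3) follow from the properties of $T$. ∎

### A.4 Proof of Lem. 3.3

Since $\|\Sigma-I\|\le\tau^2$, we have $\sum_{k\ne j}\sigma_{j,k}^2\le\tau^4$ for every $j$.

**Lemma A.1.** *Let $u_j,v_j$ be centered functions of $X_j$, each bounded by $C$ or equal to $X_j$. For every vector $a$ and strictly upper triangular $A$,*

$$\|a^Tu\|_4\le C|a|,\qquad\|u^TAv-\mathbb Eu^TAv\|_4\le C\|A\|_F,$$

$$\mathrm{Var}(u^TAu)^{1/2}\le\Big(\sum_{j<k}A_{j,k}^2\,\mathbb Eu_j^2\,\mathbb Eu_k^2\Big)^{1/2}+C\tau\|A\|_F .$$

*Proof.* Write $X=Z+K^{-1/2}\varepsilon$, with $\varepsilon$ standard normal and independent of the Gaussian vector $Z$. Then $\|\mathrm{Cov}\,Z\|\le2\tau^2$. Decompose $u=m+d$ and $v=m'+d'$, where $m=\mathbb E[u\mid Z]$ and $m'=\mathbb E[v\mid Z]$.

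Each $m_j$ and $m_j'$ is a centered, smooth, $C$-Lipschitz function of $Z_j$. By (T2), $\|a^Tm\|_4\le C\tau|a|$, and likewise for $m'$. Applying this row by row bounds the $L^4$ norms of $|A^Tm|$ and $|Am'|$ by $C\tau\|A\|_F$. A second use of (T2) gives $\|m^TAm'-\mathbb Em^TAm'\|_4\le C\tau^2\|A\|_F$.

Given $Z$, the pairs $(d_j,d_j')$ are independent and centered, with bounded fourth moments. By (T3), $\|a^Td\|_4\le C|a|$ and $\|d^TAd'\|_4\le C\|A\|_F$. The two cross terms have $L^4$ norm at most $C\tau\|A\|_F$. This proves the first two bounds.

For the third, note that $\mathbb E(d^TAd)^2=\sum A_{j,k}^2\mathbb Ed_j^2d_k^2$ and $\|d_jd_k\|_2\le\|u_ju_k\|_2+C\tau$. By (T1), $\mathbb Eu_j^2u_k^2\le\mathbb Eu_j^2\,\mathbb Eu_k^2+C\tau^2$. ∎

**Lemma A.2.** *If $g_{j,k}$ depends only on columns $j$ and $k$ of the latent data, then $\mathrm{Var}\sum_{j<k}g_{j,k}\le K^2p\sum_{j<k}\mathrm{Var}\,g_{j,k}$.*

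*Proof.* Write each sample as $\Sigma^{1/2}$ times a standard normal vector. Let $\Pi_{j,k}$ project onto the span of $\Sigma^{1/2}e_j$ and $\Sigma^{1/2}e_k$. Then

$$\Pi_{j,k}\preceq K\,\Sigma^{1/2}(e_je_j^T+e_ke_k^T)\Sigma^{1/2},\qquad\text{so}\qquad\sum_{j<k}\Pi_{j,k}\preceq K^2pI .$$

For $r\ge1$, the $r$-th chaos kernel $h_{j,k}$ of $g_{j,k}$ is fixed by $\Pi_{j,k}$ acting on its first variable index. By Cauchy–Schwarz, $\|\sum h_{j,k}\|_F^2\le K^2p\sum\|h_{j,k}\|_F^2$. Multiply by $r!$ and sum over $r$. ∎

**Proof of the lemma.** Put $y_{j,k}=(x_j,\,x_k,\,x_jx_k^T-\Gamma_{j,k})$. On $m\in\{b,b/2\}$ samples, $\hat\sigma_{j,k}=H_{j,k}(\bar y_{j,k})$, where

$$H_{j,k}(x,x',z)=F(\mu_j+x,\ \mu_k+x',\ \Gamma_{j,k}+z-xx'^T).$$

The first four derivatives of $H_{j,k}$ are uniformly bounded. By (T1), $\|\Gamma_{j,k}\|\le C|\sigma_{j,k}|$. Together with (B2), this shows that

$$\partial_\mu F,\quad\partial_{\mu'}F,\quad\partial^2_\mu F,\quad\partial^2_{\mu'}F,\quad\partial_\Gamma F-\partial_\Gamma F|_{\Gamma=0}\quad\text{are }O(|\sigma_{j,k}|).\tag{3}$$

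*Bias.* Taylor expansion gives $\mathbb E\hat\sigma_{j,k}=\sigma_{j,k}+c_{j,k}/m+O(m^{-2})$, with $c_{j,k}$ free of $m$. The jackknife cancels the middle term, which proves part 1.

*Linear term.* By (B3) and (3), $\Xi_{j,k}$ equals $\kappa_j\kappa_k(s_js_k-\mathbb Es_js_k)$ plus a linear function of $y_{j,k}$ with coefficients $O(|\sigma_{j,k}|)$. In $\langle a,\Xi\rangle$, the total coefficients of the $x_j$ form a vector of norm at most $C\tau^2|a|$, by Cauchy–Schwarz in each row. Applying Lem. A.1 to each component gives

$$\|\langle a,\Xi\rangle\|_4\le C|a|,\qquad\mathrm{Var}\langle a,\Xi\rangle\le(1+C\tau)\sum_{j<k}\kappa_j\kappa_ka_{j,k}^2 .\tag{4}$$

*Remainder.* We have

$$\hat\sigma_{j,k}-\sigma_{j,k}-\bar\Xi_{j,k}=\frac1{2m^2}\sum_{l\ne l'}\nabla^2H_{j,k}(0)[y_{j,k}^l,y_{j,k}^{l'}]+R_{j,k}.$$

Here $R_{j,k}$ consists of the terms with $l=l'$ and an $O(|\bar y_{j,k}|^3)$ error, so $\mathrm{Var}\,R_{j,k}\le Cm^{-3}$. By Lem. A.2, $\mathrm{Var}\langle a,R\rangle\le Cpm^{-3}|a|^2$.

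The sum over $l\ne l'$ is a degenerate U-statistic. It contributes variance at most $Cm^{-2}\mathbb Eh^2$, where $h=\sum a_{j,k}\nabla^2H_{j,k}(0)[y^1_{j,k},y^2_{j,k}]$. There are three kinds of terms in $h$.

- For terms containing the product component of one sample, condition on the other sample and use the quadratic bound of Lem. A.1.
- Terms $x_j^1x_k^2$ with $j\neq k$ form a bilinear form in independent vectors, with coefficient norm at most $C|a|$. Use the linear bound twice.
- Terms $x_j^1x_j^2$ also form such a bilinear form, by (3) and Cauchy–Schwarz in each row.

Hence $\mathbb Eh^2\le C|a|^2$. The linear term of $W_i$ is $\bar\Xi_i$ and $b\asymp n/\log n$, so part 2 follows. Part 3 follows from part 2 and (4). ∎

### A.5 Proof of Thm. 3.4

In this section $\mathcal U$ is evaluated at $\Delta_1,\dots,\Delta_N$. Put $\boldsymbol\kappa=\mathrm{diag}(\kappa_j)$ and $\bar D=\max(D,\sqrt n)$.

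#### A.5.1 Variance of products along chains

A *chain* is a polynomial $u^T\Delta B_1\Delta\cdots B_{m-1}\Delta v$ with $m\ge1$, $|u|,|v|\le1$ and $\|B_i\|\le1$. We call the occurrences of $\Delta$ *slots* and the matrices $B_i$ *links*.

**Lemma A.3.** *Let $g$ be a product of $c\in\{1,2\}$ chains with $r\le2L$ slots in total. For large $n$,*

$$\mathbb E\,\mathcal U[g]^2\le2(2r\bar\kappa^2)^c\,\frac{\lambda^r\bar D^{\,r-c}}{b^r(N)_r}.$$

*Proof.* Let $T$ be the $r$-linear form of $g$ and $T^{\rm sym}$ its symmetrization. The $\Delta_i$ are independent and centered, so

$$\mathbb E\,\mathcal U[g]^2=\binom Nr^{-1}\mathbb E\,T^{\rm sym}(\Delta_1,\dots,\Delta_r)^2 .$$

Let $G_i$ be independent centered symmetric Gaussian matrices with $\mathbb EG_{j,k}G_{j',k'}=\kappa_j\kappa_k(\delta_{jj'}\delta_{kk'}+\delta_{jk'}\delta_{kj'})$. Lem. 3.3 gives $\mathrm{Cov}\,\Delta_i\preceq(\lambda/b)\mathrm{Cov}\,G_i$, and this order passes to tensor powers. Hence

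$$\mathbb E\,\mathcal U[g]^2\le\frac{\lambda^r}{b^r(N)_r}\sum_{\pi}\mathbb E\big[T(G_1,\dots,G_r)\,T(G_{\pi(1)},\dots,G_{\pi(r)})\big],\tag{5}$$

where $\pi$ runs over permutations.

Expand each covariance into its two terms. The sum then runs over matchings of the slots of two copies of $T$, with an orientation for each matched pair. Each of the $2r$ indices of the first copy is joined to an index of the second through $\boldsymbol\kappa$. The value of a matching factors over cycles, which give traces, and paths, which end in the vectors of the chains.

Call a cycle *short* if it contains exactly one link from each copy. Its value satisfies $|\mathrm{tr}(\boldsymbol\kappa B\boldsymbol\kappa B')|\le D$. Suppose that $t$ of the $r-c$ links of the first copy lie outside short cycles. Every other cycle uses at least two of them, so there are at most $t/2$ such cycles. Exactly $2(t+c)$ factors $\boldsymbol\kappa$ lie outside short cycles. The absolute value of the matching is thus at most

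$$D^{r-c-t}\,p^{t/2}\,\bar\kappa^{2(t+c)}\le\bar D^{\,r-c-t/2}\,\bar\kappa^{2(t+c)} .$$

There are at most $r^t$ choices of these $t$ links. They cut the first copy into $t+c$ segments. Within a segment every link lies in a short cycle, so the partner of its first index determines all its other partners. This leaves at most $(2r)^{t+c}$ matchings for each choice. The sum in (5) is therefore at most

$$(2r\bar\kappa^2)^c\,\bar D^{\,r-c}\sum_{t\ge0}\big(2r^2\bar\kappa^2\bar D^{-1/2}\big)^t .$$

The ratio of this series is $O(n^{-1/4}\log^2n)$, which proves the lemma. ∎

#### A.5.2 Expansion and truncation

Let $B=I-\Sigma_*/K$. By Lem. 3.3, $\|B\|\le1-K^{-2}+o(1)$. Expand $f(\Sigma_*+\Delta)=\sum_{r=0}^Lf_r(\Delta)$, where

$$f_r(\Delta)=\frac{(-1)^r}{K^{r+1}}\sum_{i_0+\dots+i_r\le L-r}e_1^TB^{i_0}\Delta B^{i_1}\cdots\Delta B^{i_r}e_2 .$$

The constant term is $f_0=e_1^T\Sigma_*^{-1}(I-B^{L+1})e_2=\omega+O(n^{-1+o(1)})$.

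For $r,s\ge1$, put $U_r=\sqrt n\,\mathcal U[f_r]$ and $U_{r,s}=n\,\mathcal U[f_rf_s]$. By uniqueness, polarization commutes with translation. The $U_r$ are centered and orthogonal, so

$$\sqrt n(\hat\omega-f_0)=\sum_rU_r,\qquad V=\sum_r\mathbb EU_r^2,\qquad\hat V=\sum_{r,s}(U_rU_s-U_{r,s}).\tag{6}$$

Each $f_r$ is a combination of chains with total absolute weight at most $[K(1-\|B\|)]^{-r-1}\le(K+o(1))^{r+1}$. For $r\le2L$ we have $b^r(N)_r\ge[(1-o(1))\,n(1+\rho)/2]^r$.

Choose $C_0$ so that $\Lambda\ge\lambda K^2$. Lem. A.3 then gives $\mathbb EU_r^2\le Cr\,\vartheta^{r-1}$ and $\mathbb EU_{r,s}^2\le C(r+s)^2\vartheta^{r+s-2}$, where $\vartheta=2\rho/(1+\rho)+o(1)<1$. Thus, for some $\varrho<1$ and all large $n$,

$$\|U_r\|_2\le C_\rho\,\varrho^r,\qquad\|U_{r,s}\|_2\le C_\rho\,\varrho^{r+s}.\tag{7}$$

The tails of all three sums in (6) are therefore uniformly small in $L^1$. It remains to treat fixed $r$ and $s$, on which constants may now depend.

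#### A.5.3 Normal limit and variance estimation

Let $u=\Omega e_1$ and $v=\Omega e_2$. Let $T_r$ be the tensor of the form $(-1)^ru^T\Delta_1\Omega\Delta_2\cdots\Omega\Delta_rv$. Up to sign it is $u\otimes\Omega\otimes\dots\otimes\Omega\otimes v$, so $\|T_r\|_F\le Cp^{(r-1)/2}$. We make four replacements in $U_r$ and $U_{r,s}$.

*Step 1: replace $f_r$ by $T_r$.* Dropping the constraint on $i_0+\dots+i_r$ and then changing $\Sigma_*^{-1}$ to $\Omega$ alters $f_r$ by chains of total weight $o(1)$. By Lem. A.3 the error is $o(1)$ in $L^2$.

*Step 2: replace $\Delta_i$ by $\bar\Xi_i$.* Change one slot at a time. By Lem. 3.3, a kernel of order $d$ with tensor $T$ changes by $o(b^{-d/2})\|T\|_F$ in $L^2$. The difference is a degenerate kernel, so averaging multiplies this by $\binom Nd^{-1/2}$. Since $p\le n$, the error is again $o(1)$ in $L^2$.

*Step 3: replace each sample $\Xi^l$ by a Gaussian matrix with the same covariance.* Each statistic is multilinear in the $\Xi^l$, of order $d=r$ or $d=r+s$, with coefficients $\|c_S\|_F\le Cn^{-d/2}$. By (T3), the part containing a given sample has $L^4$ norm $O(n^{-1/2})$. This remains true after some samples have been replaced.

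Consider a function of finitely many of the statistics with bounded derivatives up to order three. One replacement changes its expectation by $O(n^{-3/2})$, because the first two conditional moments agree. The total change is $O(n^{-1/2})$. The second moments of the statistics do not change.

*Step 4: pass to Wiener integrals.* Define

$$h_r=n^{-(r-1)/2}\big((\mathrm{Cov}\,\Xi)^{1/2}\big)^{\otimes r}T_r^{\rm sym}.$$

Since $\|\mathrm{Cov}\,\Xi\|\le C$, we have $\|h_r\|_F\le C$. The Gaussian version of $U_r$ is $(1+o(1))I_r(A_r\otimes h_r)$, where $A_r=N^{r/2}\mathbb 1\{\text{distinct indices}\}/(N)_r$ is an array on $\{1,\dots,N\}^r$. Its squared distance from the constant array $N^{-r/2}$ is $N^r/(N)_r-1\to0$. Up to $o(1)$ in $L^2$, the Gaussian versions of $U_r$ and $U_{r,s}$ are therefore $I_r(h_r)$ and $I_{r+s}(h_r\otimes h_s)$, taken with respect to one standard Gaussian vector.

*Contractions.* Split the slots of $T_r$ into two nonempty groups and view $T_r$ as a matrix. This matrix is a Kronecker product. A link inside one group contributes at most $K\sqrt p$ to its operator norm, and a link between the groups contributes at most $K$. At least one link is of the second kind.

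Every such matrix form of $h_r$ thus has operator norm $O(n^{-1/2})$. It follows that $\|h_r\otimes_qh_s\|_F\to0$ for $q\ge1$, unless $q=r=s$.

Pass to a subsequence along which $r!\|h_r\|_F^2\to v_r$ for every $r$. By (T4) and the four steps, the $U_r$ converge jointly to independent $N(0,v_r)$ variables, $\mathbb EU_r^2\to v_r$, and

$$U_rU_s-U_{r,s}\overset p\to v_r\mathbb 1\{r=s\}.$$

By (6) and (7), $\sqrt n(\hat\omega-\omega)\overset d\to N(0,\sum v_r)$, $V\to\sum v_r$ and $\hat V\overset p\to\sum v_r$. Every subsequence has such a further subsequence. The two limits in the theorem follow once $V$ is bounded away from zero, which we show next.

#### A.5.4 Bounds on the variance

We have $\mathbb EU_1^2=V^\circ+o(1)$, so $V\ge V^\circ-o(1)$. If $p=o(n)$, then $\|h_r\|_F\to0$ for $r\ge2$, and so $V=V^\circ+o(1)$.

To bound $V^\circ$ below, vary $\sigma_{1,2}$ alone and keep the statistic $u^T\Xi v$ fixed. By (B1), $\mathbb E\,\Xi_{1,2}$ has derivative one, while the laws of all other pairs do not change. Hence $\mathbb E[u^T\Xi v]$ has derivative $\omega_{1,1}\omega_{2,2}+\omega^2$. The Fisher information of $X$ for $\sigma_{1,2}$ is this same number. The Cramér–Rao inequality gives $V^\circ\ge\omega_{1,1}\omega_{2,2}+\omega^2\ge1$.

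For the upper bound, apply (5) to $T_r$ with $r$ fixed. Matchings with $t\ge1$ contribute $o(n^{r-1})$ to the sum. Only the identity and the reversal have $t=0$. Since $\|\Omega-I\|\le\tau^2$, together they contribute

$$\big[(u^T\boldsymbol\kappa u)(v^T\boldsymbol\kappa v)+(u^T\boldsymbol\kappa v)^2\big]\big[\mathrm{tr}(\boldsymbol\kappa\Omega\boldsymbol\kappa\Omega)\big]^{r-1}\le\kappa_1\kappa_2(1+C\tau^2)(K^2D)^{r-1},$$

with $C$ free of $r$. Take $C_0$ large enough that also $\Lambda\ge\lambda(1+C\tau^2)$. Then $\mathbb EU_r^2\le\Lambda\kappa_1\kappa_2(\Lambda D/n)^{r-1}+o(1)$. Summing over $r$ with the help of (7) proves (1). ∎

### A.6 Proof of Thm. 3.5

Let $\gamma<1$, and let $K$ be so close to one that $\Lambda\gamma<\rho$. By Thm. 3.4, the stated test has total error at most $2\bar\Phi(\delta/(2\sqrt{\bar V}))+o(1)$, where $\bar V=\Lambda\kappa_1\kappa_2/(1-\Lambda\gamma)$. As $K\downarrow1$ we have $\Lambda\to1$, which gives attainment.

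For (2) we may assume $\gamma<\infty$. Otherwise, keep a subset of variables with effective dimension $(1+o(1))n$ and make the rest independent. Below, $n\to\infty$ with all other parameters fixed, and constants may depend on them.

#### A.6.1 Construction of the priors

Fix an integer $k$, a number $\delta'>\delta$, and a small $\theta>0$. Put

$$\Theta=\mathrm{diag}(\theta/k,2\theta/k,\dots,\theta),\qquad a=k^{-1/2}(1,\dots,1)^T,\qquad S_k=\sum_{i=0}^{k-1}\gamma^i .$$

Let $t\in\mathbb R^k$ solve the Vandermonde system $t^T\Theta^ia=(-1)^i$ for $0\le i<k$. Then $|t|\le C_k\theta^{1-k}$, so $|t^T\Theta^ia|\le C_k\theta^{i-k+1}$ for $i\ge k$. As $\theta\to0$,

$$a^T(I+\gamma\Theta)^{-1}t=S_k+O(\theta),\qquad\sum_{i\ge0}\gamma^i(t^T\Theta^ia)^2=S_k+O(\theta^2).\tag{8}$$

Draw independent loadings $w_m\sim N(0,\kappa_m^2\Theta)$ for $m\ge3$. Set $w_2=0$ under the null and $w_2=-\delta't/(\theta S_k)$ under the alternative. With independent standard normal $z^l\in\mathbb R^k$ and $\varepsilon_m^l$, the $l$-th latent sample is

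$$X_1^l=\theta\,a\cdot z^l+\sqrt{1-\theta^2}\,\varepsilon_1^l,\qquad X_m^l=\frac{w_m\cdot z^l/\sqrt n+\varepsilon_m^l}{\sqrt{1+|w_m|^2/n}}\quad(m\ge2).$$

Given the loadings, the samples are i.i.d. Gaussian with unit variances. In probability, $n^{-1}\sum w_mw_m^T\to\gamma\Theta$ and $\max_m|w_m|^2/n\to0$. Thus $\|\Sigma-I\|\le\theta^2+\gamma\theta+o_P(1)$.

Under the null, $X_2$ is independent of the other variables, so $\omega=0$. Under the alternative, the Woodbury identity and (8) give

$$\sqrt n\,\omega\overset p\to\frac{-\theta\,a^T(I+\gamma\Theta)^{-1}w_2}{1-\theta^2+\theta^2a^T(I+\gamma\Theta)^{-1}a}=\delta'(1+O(\theta)).$$

For small $\theta$, each prior therefore lies in its hypothesis with probability tending to one. Hence $\mathcal R_n\ge1-\mathrm{TV}-o(1)$, where TV is the total variation distance between the two mixture laws of the data.

Extra observations can only increase TV. Draw $\eta$ uniformly from $[0,n^{-1/2}]$ and reveal it. Also reveal every $\sqrt\eta\,z^l$ and every $\sqrt\eta\,w_m$ with $m\ge3$, each with independent standard normal noise added. We use three collections of observations.

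- $\mathcal D$ is everything observed except column 2. Its law is the same under both hypotheses.
- $\mathcal D_m$ omits from $\mathcal D$ column $m$ and the extra observation of $w_m$. We set $\mathcal D_2=\mathcal D$.
- $\mathcal D^l$ omits from $\mathcal D$ row $l$ and the extra observation of $z^l$.

#### A.6.2 Adding one row or column

**Lemma A.4.** *Each of the following replacements has cost $o(1)$ in total variation, uniformly in $m$ and $l$.*

1. *Jointly with $(\mathcal D_m,w_m)$, replace latent column $m\ge2$ by $(w_m\cdot\mathbb E[z^l\mid\mathcal D_m]/\sqrt n+\varepsilon_m^l)_{l\le n}$.*
2. *Jointly with $(\mathcal D^l,z^l,X_1^l)$, replace $(X_m^l)_{m\ge3}$ by $(\mathbb E[w_m\mid\mathcal D^l]\cdot z^l/\sqrt n+\varepsilon_m^l)_{m\ge3}$.*

*The omitted extra observation may at the same time be replaced by pure noise.*

*Proof.* Let $\xi$ collect all factors and random loadings except the omitted one. Let $C_\eta$ be its conditional covariance given the retained observations at level $\eta$. The function $M(\eta)=\mathbb E\,\mathrm{tr}\,C_\eta$ is nonincreasing, and $M(0)\le Cn$.

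An observation at level $\eta+h$ is equivalent to independent observations at levels $\eta$ and $h$. Using the second one linearly gives

$$M(\eta)-M(\eta+h)\ge h\,\mathbb E\,\mathrm{tr}\big[C_\eta(I+hC_\eta)^{-1}C_\eta\big].$$

So $-M'(\eta)\ge\mathbb E\|C_\eta\|_F^2$ almost everywhere. Averaging over $\eta$ yields $\mathbb E\|C_\eta\|_F^2\le Cn^{3/2}$.

Given all factors and loadings, removing the denominators $\sqrt{1+|w_m|^2/n}$ from one row or column has expected Kullback–Leibler cost $O(1/n)$. Replacing one extra observation by noise costs $O(n^{-1/2})$.

The row or column now has the form $x+\varepsilon$, where $x$ has entries $w_m\cdot z^l/\sqrt n$. Condition on $(\mathcal D_m,w_m)$ or on $(\mathcal D^l,z^l,X_1^l)$, respectively. Let $y$ be $x$ minus its conditional mean, and let $\Upsilon$ be its conditional covariance. The omitted vector is independent of $\xi$ and the retained observations. Hence the conditional mean is the one in the statement, $\mathbb E\,\mathrm{tr}\,\Upsilon\le C$, and $\mathbb E\|\Upsilon\|_F\le Cn^{-1/4}$.

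Put $y_A=y\mathbb 1\{|y|\le A\}$, and let primes denote a conditionally independent copy. The $\chi^2$ divergence of $y_A+\varepsilon$ from $\varepsilon$ is

$$\mathbb Ee^{y_A\cdot y_A'}-1\le e^{A^2}\,\mathbb E|y\cdot y'|\le e^{A^2}\|\Upsilon\|_F .$$

The conditional total variation distance between $y+\varepsilon$ and $\varepsilon$ is thus at most $\mathrm{tr}\,\Upsilon/A^2+e^{A^2/2}\|\Upsilon\|_F^{1/2}$. Take expectations, let $n\to\infty$, and then let $A\to\infty$. ∎

#### A.6.3 Information about the factors

Write $\mathcal Q(\xi\mid Y)=\mathbb E\big[\mathbb E[\xi\mid Y]\,\mathbb E[\xi\mid Y]^T\big]$. We use three properties.

1. $\mathcal Q$ increases in the semidefinite order when more is observed.
2. For Gaussian $\xi\in\mathbb R^k$ with bounded covariance, an $o(1)$ change in total variation of the law of $(\xi,Y)$ that keeps the law of $\xi$ changes $\mathcal Q$ by $o(1)$. Indeed, for scalar $\xi$ we have $\mathcal Q=\sup_g\mathbb E[2\xi g(Y)-g(Y)^2]$. Clipping $\xi$ and $g$ at a large constant has a uniformly small effect. Apply this to each projection of $\xi$.
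3. Let $\xi\sim N(0,P)$ be independent of $\mathcal G$. Suppose that $Y$, given $(\mathcal G,\xi)$, has a density that is smooth in $\xi$ with bounded gradient and Fisher information $\mathcal I$. Gaussian integration by parts gives $\mathbb E[\xi\mid\mathcal G,Y]=P\,\mathbb E[\text{score}\mid\mathcal G,Y]$. Hence $\mathcal Q(\xi\mid\mathcal G,Y)\preceq P\,\mathbb E[\mathcal I]\,P$.

Let $R=\mathcal Q(z^l\mid\mathcal D)$, which does not depend on $l$, and let $Q_m=\mathcal Q(w_m\mid\mathcal D)$.

The Fisher information about $x$ in $q_m(x+\varepsilon)$ lies in $[0,1]$. It tends to $\iota_m$ as $x\to0$, uniformly in $m$. The conditional means in Lem. A.4 have bounded fourth moments. By property 1, the replaced column $m$ therefore has expected information at most $\iota_mR+o(1)I$ about $w_m$. Properties 2 and 3 give

$$Q_m\preceq\kappa_m^3\,\Theta R\Theta+o(1)I\quad\text{uniformly in }m\ge3 .$$

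The entry $\tilde X_1^l$ has expected information $j_\theta aa^T$ about $z^l$. Here $j_\theta$ is free of $n$, and $j_\theta/\theta^2\to\iota_1$ as $\theta\to0$ by dominated convergence. The same argument, applied to row $l$, gives

$$R\preceq j_\theta aa^T+\frac1n\sum_{m\ge3}\iota_mQ_m+o(1)I\preceq j_\theta aa^T+\gamma\,\Theta R\Theta+o(1)I .$$

Since $R\preceq I$ and $\gamma\theta^2<1$, iteration yields

$$R\preceq j_\theta\sum_{i\ge0}\gamma^i\,\Theta^iaa^T\Theta^i+o(1)I .\tag{9}$$

#### A.6.4 The testing bound

Given $\mathcal D$, column 2 has the law of $(q_2(\varepsilon^l))_l$ under the null. Under the alternative, Lem. A.4 lets us replace it by $(q_2(x_l+\varepsilon^l))_l$, where $x_l=w_2\cdot\mathbb E[z^l\mid\mathcal D]/\sqrt n$.

Put $J=\iota_2\sum_lx_l^2$. Then $J=O_P(1)$, and $\max_l|x_l|\overset p\to0$ because $\mathbb E\sum_lx_l^4=O(1/n)$. By Taylor expansion, the conditional log-likelihood ratio under the null is

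$$\sum_lx_ls_2^l-J/2+o_P(1).$$

By Lindeberg's theorem it is asymptotically $N(-J/2,J)$. One minus the conditional total variation distance is therefore $2\bar\Phi(\sqrt J/2)+o_P(1)$. This function of $J$ is convex, so Jensen's inequality gives

$$\mathcal R_n\ge2\bar\Phi\big(\sqrt{\mathbb EJ}/2\big)-o(1).$$

By (8) and (9),

$$\limsup_n\mathbb EJ=\limsup_n\iota_2\,w_2^TRw_2\le\iota_2\,\frac{j_\theta}{\theta^2}\,\frac{\delta'^2\,(S_k+O(\theta^2))}{S_k^2}.$$

Let $\theta\to0$, then $\delta'\downarrow\delta$, and then $k\to\infty$. Since $1/S_k\to(1-\gamma)_+$, this proves (2). ∎

## B Pseudo Code

**Algorithm 1: U-DCT.** The inputs are the data, a regular bridge, $K$, $\rho$ and $\alpha$.

1. Compute $W_1,\dots,W_N$ as in Sec. 3.1.
2. Set $g_\emptyset=e_2$. For $S\subseteq\{1,\dots,N\}$ with $1\le|S|\le L$, set $g_S=|S|^{-1}\sum_{i\in S}(I-W_i/K)\,g_{S\setminus\{i\}}$. Put $t_S=e_1^Tg_S$.
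3. Summing over sets of size at most $L$, compute
$$\hat\omega=\frac1K\sum_S\frac{t_S}{\binom N{|S|}},\qquad\hat V=n\hat\omega^2-\frac n{K^2}\sum_{S\cap S'=\emptyset}\frac{t_S\,t_{S'}}{\binom N{|S|}\binom{N-|S|}{|S'|}} .$$
4. Reject $H_0$ if $\hat V>0$ and $\sqrt n|\hat\omega|>\Phi^{-1}(1-\alpha/2)\hat V^{1/2}$.

The cost is $O(np^2+N2^Np^2+3^N)$ operations and $O(Np^2)$ bridge evaluations. Since $N=O(\log n)$, this is polynomial in $n$ for fixed $K$ and $\rho$.

## C Related Work

The closest works are DCT and DCT-GMM (Sun et al., 2025a,b), from which we take the model and the use of bridge equations. Dong et al. (2025) give a permutation-based rank test under discretization. Pairwise estimation of latent correlations is classical (Olsson, 1979), and the half-sample jackknife is Quenouille's. Fan et al. (2017) and Feng and Ning (2019) treat sparse high-dimensional latent graphs.

For continuous data, Kong and Valiant (2018) and Chen et al. (2024) combine polynomial approximations of an inverse covariance with U-statistics. Koltchinskii and Li (2026) insert independent blockwise estimates into Taylor expansions. Our statistic builds on both ideas. Chang and Kuchibhotla (2026) obtain normal limits for precision functionals under weak moment conditions when $p\log^2n=o(n)$. Lu (2026) finds the minimax rate for a regression coefficient when $p/n>1$ and shows that it is slower than $n^{-1/2}$. These results on inverse covariances concern undiscretized covariates.

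Cheng and Chen (2026) prove a dimension-free variance bound for quadratic forms in thresholded Gaussians. Lem. A.1 is a variant with fourth moments and the leading constant, and its proof uses a Gaussian splitting device found in Barber and Kolar (2018). Lem. A.3 adapts the diagram counting of random matrix theory. Step 3 of App. A.5.3 is the Lindeberg argument of Mossel et al. (2010).

The lower bound uses the cavity method for low-rank models (Lelarge and Miolane, 2019) and decorrelation by weak side information (Montanari, 2008; Eldan, 2020). The principle that an output channel acts through its Fisher information appears in Lesieur et al. (2015).

## D Limitations

The upper and lower bounds match exactly as $K\downarrow1$. For larger $K$, they place the critical effective dimension between $n/\Lambda$ and $n$, and its exact value remains open. The test takes bounds on the spectrum and the level probabilities as inputs, and the exponent of its running time grows with $K$ and $1/(1-\rho)$. Like DCT, it assumes latent Gaussianity. All guarantees are asymptotic, and no experiments are reported.
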